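# The price of estimating control variates in mixture importance sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling from a mixture, with the components as control variates, is never much worse than sampling from the best component, provided that the optimal coefficients are known. This article finds the cost of not knowing them. The data are $k$ independent draws from each of $m$ densities, or $mk$ independent draws from their equal mixture. We ask for a mean squared error of at most $\sum_j(\sigma_j^2+b\nu_j^2)/(k-t)$ for every split of the integrand into parts, possibly of mixed sign, where part $j$ has integral $\nu_j$ and importance sampling variance $\sigma_j^2$ under density $j$. For $0<b\le1$, in the worst case over $m$ and the densities, the smallest possible $t$ is an explicit function $\tau(b)$, up to an error $o(1/b)$ as $bk\to\infty$. The lower bound covers biased and nonlinear estimators, and an unbiased linear estimator attains it. It follows that the least $c$ for which $(1+\gamma)\sum_j\sigma_j^2/k+c\sum_j\nu_j^2/k^2$ can always be guaranteed is asymptotic to $(5\sqrt5-11)/(2\gamma)$ as $\gamma\to0$.

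KEY WORDS: balance heuristic, deficiency, minimax bound, multiple importance sampling, U-statistic

## 1 Introduction

This paper determines how much of the guarantee for mixture importance sampling survives when the control variate coefficients must be estimated.

The task is to estimate $I=\int f(x)dx$ over $(0,1)^d$, using $k$ draws for each of the densities $p_1,\dots,p_m$. Let $\sigma_j^2(f)$ be the variance of importance sampling with one draw from $p_j$. Owen & Zhou (1998) compare two guarantees in their equations (37) and (38). The balance heuristic of Veach & Guibas (1995) satisfies, in a slightly simplified form,

$$V(\hat I)\le \min_j\frac{\sigma_j^2(f)+I^2}{k}. \tag{1}$$

Theorem 1 of Owen & Zhou, which builds on Hesterberg (1995), uses the $p_j$ as control variates and gives

$$V(\hat I)\le \min_j\frac{\sigma_j^2(f)}{k}. \tag{2}$$

The second bound is far better when some $p_j$ is nearly proportional to $f$. But it refers to optimal coefficients, and these depend on $f$. We ask how far an actual estimator can move from (1) towards (2).

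Earlier accounts of this cost need further assumptions. For fixed $m$ it is asymptotically negligible under moment conditions (Tan 2004), and He & Owen (2014) state their extensions of (2) for the optimal coefficients. Normal theory charges about one observation per control variate (Lavenberg & Welch 1981). Portier & Segers (2019) allow $o(n^{1/2})$ control variates with $n$ observations, under a leverage condition. Leluc, Portier & Segers (2021) give finite sample bounds for sub-Gaussian residuals. Kondapaneni et al. (2019) show that optimal multiple importance sampling weights, with negative values allowed, amount to optimal control variates, so those weights must be estimated too.

Our bounds hold for every $m$ and all densities, with only a second moment condition on $f$. In this generality one observation per control variate is not enough. For large $k$ and small $b$, reducing $I^2$ in (1) to $bI^2$ with an unbiased linear estimator costs about $0.09/b$ draws per density.

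Section 2 defines this price, using a benchmark that includes control variates and signed weights. Section 3 bounds the price from below for all estimators. For unbiased linear estimators, it gives the same bound when the only competitors are the $m$ single densities in (1) and (2). Section 4 shows that a simple running estimate pays at most $2/b$. Section 5 constructs an estimator that matches the lower bound, including its constant, as $bk\to\infty$. Section 6 gives consequences and describes the limits of the results.

## 2 The price

### 2.1 Designs and splits

Let $P=\sum_jp_j$, and assume that $f=0$ wherever $P=0$. A *round* consists of $m$ independent points $X_1,\dots,X_m$. In the *deterministic design* $X_j\sim p_j$. In the *random design* every $X_j\sim P/m$. We observe $f$ on $k$ independent rounds, and write $X_{ji}$ for point $j$ of round $i$.

An estimator is any measurable, possibly randomized, function of the points and the observed values. It may use complete knowledge of the densities. It is *linear* if it is a weighted sum of the observed values, with weights that may depend on all the points but not on $f$.

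A *split* of $f$ is a representation $f=\sum_jf_j$, with $f_j=0$ wherever $p_j=0$ and $\int f_j^2/p_j<\infty$. Put $\nu_j=\int f_j$ and $\sigma_j^2=\int f_j^2/p_j-\nu_j^2$, and define

$$Q_b(f)=\inf_{\text{splits}}\ \sum_{j=1}^m\left(\sigma_j^2+b\nu_j^2\right).$$

Multiple importance sampling and positivisation both use splits. Assigning all of $f$ to one density shows that

$$Q_b(f)\le\min_j\sigma_j^2(f)+bI^2. \tag{3}$$

We check below that $Q_0/k$ is the variance with optimal control variate coefficients, and that the balance heuristic has variance at most $Q_1/k$.

For $0<b\le1$, the *price* $t(k,b)$ is the infimum of those $t\in[0,k)$ with the following property: for every $m$ and all $p_1,\dots,p_m$, some estimator satisfies

$$E(\hat I-I)^2\le\frac{Q_b(f)}{k-t}\qquad\text{for all } f. \tag{4}$$

Since $bQ_1\le Q_b$, the value $t=k(1-b)$ qualifies. The price counts lost draws per density, in the spirit of the deficiency of Hodges & Lehmann (1970).

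### 2.2 The limiting price

For $0\le g\le1$, let $a=1-g$ in the deterministic design and $a=1$ in the random design. Define

$$\theta=\left(1-g+\frac gb\right)^{1/2},\qquad s=\left(1-\frac1{\theta\sqrt a}\right)_+,\qquad \tau(b)=\sup_{0<g\le1}\frac{s^2a}{g}, \tag{5}$$

with $s=0$ when $a=0$. We will prove that $t(k,b)\to\tau(b)$ as $k\to\infty$.

Because $\theta\ge1$ and $a\le1$,

$$s\le1-\frac1\theta\le\frac g{2b},\qquad (1-s)^2a\le\frac1{\theta^2}. \tag{6}$$

The last relation is an equality when $s>0$. It follows from (6) that $\tau(b)\le1/(2b)$. The derivative of $s^2a/g$ with respect to $1/b$ is $s\sqrt a/\theta^3\le1$, and so

$$\tau(b')\le\tau(b)+1/b'-1/b,\qquad 0<b'\le b. \tag{7}$$

In the random design, $s^2a/g=(1/b-1)(\theta-1)/(\theta^2(\theta+1))$. This increases in $\theta$ up to the golden ratio $\phi=(1+\sqrt5)/2$, and then decreases. For that design, therefore,

$$\tau(b)=\begin{cases}\phi^{-5}(1/b-1), & b\le\phi^{-2},\\ (1-\sqrt b)^2, & \phi^{-2}\le b\le1.\end{cases}$$

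The value for the deterministic design is no larger. Taking $g=\phi b$ in (5) shows that in both designs

$$b\,\tau(b)\le\phi^{-5},\qquad \lim_{b\to0}b\,\tau(b)=\phi^{-5}=\frac{5\sqrt5-11}{2}\doteq0.0902. \tag{8}$$

### 2.3 Variance formulas

We use the inner product $\langle y,z\rangle=\int yzP\,dx$ with norm $\|\cdot\|$, and write $|\cdot|$ for Euclidean length. Put $y=f/P$. If $f$ has a split then $\|y\|<\infty$ by the Cauchy–Schwarz inequality. Otherwise (4) asks nothing, so we assume $\|y\|<\infty$.

Let $u(x)$ be the vector with components $p_j(x)/P(x)$, so that $|u|\le1$. Write

$$U\beta=\beta^Tu,\qquad U^*z=\int zuP\,dx,\qquad G=U^*U=\int uu^TP\,dx.$$

Since $uu^T\preceq\operatorname{diag}(u)$, the eigenvalues of $G$ lie in $[0,1]$. Also $G\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the vector of ones.

For round $i$, let $Z_i(z)=\sum_jz(X_{ji})-\langle z,1\rangle$. This has mean zero, and

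$$E\,Z_i(z)Z_i(z')=\langle z,\Gamma z'\rangle,\qquad \Gamma=\mathrm{Id}-U\Theta U^*.$$

Here $\Theta=\mathrm{Id}$ in the deterministic design and $\Theta=\mathbf 1\mathbf 1^T/m$ in the random design. In both cases $0\preceq\Gamma\preceq\mathrm{Id}$, and $\Gamma U=UD$ with $D=\mathrm{Id}-\Theta G$.

The symmetric matrices $G$ and $D$ commute. Fix a common orthonormal eigenbasis that includes $\mathbf 1/\sqrt m$, and write $(g,a)$ for a typical pair of eigenvalues. Then $a$ is the function of $g$ in Section 2.2, except that in the random design the eigenvector $\mathbf 1/\sqrt m$ has $(g,a)=(1,0)$. Define $\theta$ and $s$ for each pair by (5). Every pair satisfies (6), $1-g\le a\le1$, and $s^2a\le g\,\tau(b)$.

Finally, write $y=r+Uc$ with $U^*r=0$. A sum with no index runs over the eigenbasis, and within it $c$ denotes the corresponding coordinate.

**Lemma 1** *Let $0<b\le1$, let $v$ solve $v+(1/b-1)UU^*v=y$, and put $\nu^o=U^*v/b$. Then*

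$$Q_b=\|v\|^2+b(1-b)|\nu^o|^2=\|r\|^2+\sum\frac{gc^2}{\theta^2}, \tag{9}$$

*and for $0\le\epsilon<1$,*

$$Q_b+\epsilon b|\nu^o|^2\le Q_{b/(1-\epsilon)}. \tag{10}$$

**Proof:** The solution is $v=r+U(c/\theta^2)$, with the division taken coordinatewise. Both expressions on the right of (9) equal $\langle y,v\rangle$.

Let $V_j$ be the variance of $v$ under $p_j$. Then $\sum_jV_j=\|v\|^2-|U^*v|^2$, so $\langle y,v\rangle=\sum_jV_j+|U^*v|^2/b$. For any split and any $b'>0$,

$$2\langle y,v\rangle=2\sum_j\int(f_j-\nu_jp_j)v\,dx+2\nu^TU^*v\le\sum_j(\sigma_j^2+b'\nu_j^2)+\sum_jV_j+\frac{|U^*v|^2}{b'}.$$

Thus $Q_{b'}\ge\langle y,v\rangle+(1/b-1/b')b^2|\nu^o|^2$. For $b'=b$, equality is attained by the split $f_j=p_j(v+(1-b)\nu^o_j)$, which has $\sigma_j^2=V_j$ and $\nu_j=\nu_j^o$. This proves (9), and $b'=b/(1-\epsilon)$ gives (10). □

With fixed control variate coefficients $\beta$, the mixture estimator has variance $\langle y-U\beta,\Gamma(y-U\beta)\rangle/k$. The minimum is $\|r\|^2/k$, which equals $Q_0/k$ by letting $b\to0$ in (9). The balance heuristic takes $\beta=0$, and its variance is at most $\|y\|^2/k=Q_1/k$.

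## 3 Lower bounds

### 3.1 Arbitrary estimators

In our example each density has a region of its own, which receives a random number of points. Ignoring that number leaves an error proportional to the level of $f$ in the region. Correcting for it, as in post-stratification, amplifies the variation of $f$ within the region. We show that no estimator avoids this conflict. The method is the standard one of bounding a worst case by a Gaussian average, as in Pinsker (1980).

**Theorem 1** *In either design, for all $k\ge1$ and $0<b\le1$,*

$$t(k,b)\ge\tau(b)-\frac1{4b^2k} \tag{11}$$

*and*

$$k-t(k,b)\le2(k+1)^2b. \tag{12}$$

*Moreover $t(k,b)>0$ whenever $\tau(b)>0$.*

**Proof:** Suppose that (4) can always be achieved with a given $t\in[0,k)$. Fix $0<g\le1$ and $\lambda>0$. Let $N$ be binomial $(k,g)$ in the deterministic design and Poisson with mean $kg$ in the random design. Put $\pi=E(\lambda+N)^{-1}$. We first show that

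$$k-t\le\frac1g\left(\frac1\pi-\lambda\right)\left(1+\frac1{\lambda\theta^2}\right). \tag{13}$$

Partition the cube into sets $A_0,A_1,\dots,A_m$ of positive volume. Let $p_j$ spread mass $g$ uniformly on $A_j$ and mass $1-g$ uniformly on $A_0$. Cut each $A_j$, $j\ge1$, into $L$ cells of equal volume.

Let $f=0$ on $A_0$, and $f=(\mu_j+\xi_{jl})p_j$ on cell $l$ of $A_j$. Here $\mu_j=\mu_0+\mu_j'$, and

$$\mu_0\sim\mathcal N(0,m^{-1/2}),\qquad \mu_j'\sim\mathcal N(0,1/\lambda),\qquad \xi_{jl}\sim\mathcal N(0,1)$$

are independent. The small common term $\mu_0$ is what prevents a biased estimator from doing better than an unbiased one.

To bound $Q_b$, let $\rho=1-\theta^{-2}$ and $\zeta_j=\rho(\mu_j-\bar\mu)$, where $\bar\mu$ is the average of $\mu_1,\dots,\mu_m$. Take $f_j=f$ on $A_j$, $f_j=\zeta_jp_j$ on $A_0$, and $f_j=0$ elsewhere. This is a split because the $\zeta_j$ sum to zero. For every $L$,

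$$E(\sigma_j^2+b\nu_j^2)\le g+g(1-g)E(\mu_j-\zeta_j)^2+bE\big(g\mu_j+(1-g)\zeta_j\big)^2.$$

As $m\to\infty$ we have $E\mu_j^2\to1/\lambda$ and $E\bar\mu^2\to0$. The right side therefore tends to

$$g+\frac{g(1-g)+g^2/b}{\lambda\theta^4}=g\left(1+\frac1{\lambda\theta^2}\right). \tag{14}$$

Next we bound the error. Let $N_j$ count the sample points in $A_j$, let $N_j'\le N_j$ count the cells they occupy, and put $S=\sum_j(\lambda+N'_j)^{-1}$. Given the data and $\mu_0$, the sum $\sum_{j=1}^m\mu_j$ has variance $S$, and its mean is $\lambda S\mu_0$ plus a function of the data. Given the data alone, $\mu_0$ has precision

$$m^{1/2}+\sum_j\frac{\lambda N_j'}{\lambda+N_j'}=m^{1/2}+\lambda(m-\lambda S).$$

Hence the posterior variance of $\sum_{j=1}^m\mu_j$ is

$$S+\frac{\lambda^2S^2}{m^{1/2}+\lambda(m-\lambda S)}.$$

This is convex and increasing on $0\le S\le m/\lambda$. Also $ES\ge m\pi_m$, where $\pi_m=E(\lambda+N_1)^{-1}\to\pi$ as $m\to\infty$.

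The integral $I$ differs from $g\sum_{j=1}^m\mu_j$ by a term with mean square $g^2m/L$. Apply Jensen's inequality, let $L\to\infty$, and then let $m\to\infty$. Averaged over $f$, the mean squared error of any estimator satisfies

$$\liminf\frac{E(\hat I-I)^2}{m}\ge g^2\left(\pi+\frac{\lambda\pi^2}{1-\lambda\pi}\right)=\frac{g^2\pi}{1-\lambda\pi}.$$

Together with (4) and (14), this proves (13).

The variable $N$ has mean $kg$, variance $kga$, and third central moment at most $kga$. Put $\Lambda=\lambda+kg$ and $W=1-(N-kg)/\Lambda$. Since $EW=1$, the Cauchy–Schwarz inequality gives

$$\frac1\pi\le E\big(W^2(\lambda+N)\big)\le\Lambda-\frac{kga}\Lambda+\frac{kga}{\Lambda^2}.$$

For $\Lambda\ge1$, substitute this into (13) and drop a nonpositive cross term. The result is

$$\frac tk\ge\frac a\Lambda-\frac a{\Lambda^2}-\frac1{\lambda\theta^2}. \tag{15}$$

For $\Lambda<1$ the right side is negative, so (15) holds for every $\lambda>0$.

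Now suppose that $s>0$, so that $\theta^{-2}=(1-s)^2a<a$. Taking $\lambda$ large in (15) gives $t>0$. Taking $\lambda=kg(1-s)/s$, so that $\Lambda=kg/s$, gives

$$t\ge\frac{s^2a}g-\frac{s^2a}{kg^2}\ge\frac{s^2a}{g}-\frac1{4b^2k},$$

by (6). This bound is trivial when $s=0$. Maximizing over $g$ proves (11).

For (12), take $g=1/(k+1)$. Then $\Pr(N=0)\ge1/3$, and so $1/\pi-\lambda\le2\lambda$. Let $\lambda\to0$ in (13), and use $\theta^2\ge g/b$. □

Letting $b\to0$ in (12) shows that, at any fixed $k$, no finite multiple of the optimal coefficient variance $Q_0/k$ can be guaranteed.

The zeros of the densities are not essential. Replace $p_j$ by $(1-\epsilon)p_j+\epsilon$, keep the same integrands and splits, and let $\epsilon\to0$ before $m\to\infty$. The bounds on $Q_b$ and on the error have the same limits as before.

### 3.2 Single components

Theorem 1 asks the estimator to compete with all splits, while (1) and (2) mention only single densities. For unbiased linear estimators, the smaller demand obeys the same lower bounds. This class contains the heuristics of Veach & Guibas. It also contains the running and cross-validated regression estimators described by Owen & Zhou, whenever their means exist.

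**Proposition 1** *Theorem 1 remains true if $Q_b(f)$ in (4) is replaced by $\min_j\sigma_j^2(f)+bI^2$ and the estimator is required to be linear and unbiased.*

**Proof:** It suffices to prove (13). Use the same densities and cells. Let $T_j$ be the estimate for the integrand $p_j1_{A_j}$, and $T_0$ the estimate for $p_11_{A_0}$. Then $ET_j=g$, and the assumed guarantee bounds $V(T_0)$ uniformly in $m$.

Fix $j\ge1$ and take $\mu\sim\mathcal N(0,1/\lambda)$. Let $f$ equal $(\mu+\xi_{jl})p_j$ on cell $l$ of $A_j$, $\rho\mu p_j$ on $A_0$, and zero elsewhere. The mean of $\sigma_j^2(f)+bI^2$ is at most (14).

By linearity, the mean of $V(\hat I)$ is $V(T_j+\rho T_0)/\lambda+\sum_lV(T_{jl})$, where $T_{jl}$ is the estimate for $p_j$ restricted to cell $l$. The $T_{jl}$ have mean $g/L$ and sum to $T_j$, and at most $N_j$ of them are nonzero. Thus $\sum_lV(T_{jl})\ge E(T_j^2/N_j)-g^2/L$, with $0/0=0$. Letting $L\to\infty$,

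$$\frac{V(T_j+\rho T_0)}\lambda+E\frac{T_j^2}{N_j}\le\frac g{k-t}\left(1+\frac1{\lambda\theta^2}\right). \tag{16}$$

Put $Y_j=g/((1-\lambda\pi_m)(\lambda+N_j))$. We use the inequalities

$$\frac{T_j^2}{N_j}\ge2T_jY_j-N_jY_j^2,\qquad \frac{V(T)}\lambda\ge-2\operatorname{Cov}(T,Y_j)-\lambda V(Y_j),$$

with $T=T_j+\rho T_0$. They show that the left side of (16) is at least

$$\frac{g^2\pi_m}{1-\lambda\pi_m}-2\rho\operatorname{Cov}(T_0,Y_j).$$

Average this over $j$. Moving one of the $mk$ sample points changes $m^{-1}\sum_jY_j$ by $O(1/m)$. By the Efron–Stein inequality, that average has variance $O(1/m)$. The covariance term therefore vanishes as $m\to\infty$, leaving (13). □

## 4 A running estimate

The least mean squares rule of Widrow & Hoff (1960) updates the coefficients without solving a regression. Start from $\beta_0=0$, write $w_i=y-U\beta_i$, and set

$$\beta_{i+1}=\beta_i+\eta\sum_ju(X_{j,i+1})\,w_i(X_{j,i+1}).$$

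Given the past, the sum has mean $U^*w_i$ and mean squared length at most $|U^*w_i|^2+\|w_i\|^2\le2\|w_i\|^2$. So for any fixed $\beta$, the errors $e_i=\beta_i-\beta$ satisfy

$$E|e_{i+1}|^2\le E\left(|e_i|^2+2\eta\langle Ue_i,w_i\rangle+2\eta^2\|w_i\|^2\right). \tag{17}$$

The next proof adapts the argument of Cesa-Bianchi, Long & Warmuth (1996) to rounds.

**Proposition 2** *Let $k>2/b$ and $\eta=1/(bk)$. In either design,*

$$\hat I=\frac1k\sum_{i=0}^{k-1}\Big(\sum_jw_i(X_{j,i+1})+\mathbf 1^T\beta_i\Big)$$

*is unbiased and satisfies (4) with $t=2/b$.*

**Proof:** The error is the average of the martingale differences $Z_{i+1}(w_i)$. Hence $E\hat I=I$ and $V(\hat I)\le k^{-2}\sum_iE\|w_i\|^2$.

Given a split, take $\beta=\nu$. By the Cauchy–Schwarz inequality, $\|y-U\nu\|^2\le\sum_j\sigma_j^2$. Since $Ue_i=(y-U\nu)-w_i$, we have $2\langle Ue_i,w_i\rangle\le\sum_j\sigma_j^2-\|w_i\|^2$. Summing (17) gives

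$$(1-2\eta)\sum_iE\|w_i\|^2\le k\sum_j\sigma_j^2+\frac{|\nu|^2}\eta=k\sum_j(\sigma_j^2+b\nu_j^2).\qquad\square$$

This price has the right order for small $b$, but its constant is about 22 times that in (8). In Section 5 we use the rule only for a short pilot run, whose accuracy is as follows.

**Lemma 2** *Let $0<\eta\le1/4$, and let $M$ be a positive integer with $Mb\le2$. Let $\bar\beta$ be the average of $\beta_0,\dots,\beta_{M-1}$, and $w=y-U\bar\beta$. With $v$ and $\nu^o$ as in Lemma 1,*

$$E\|w-v\|^2\le\frac{6|\nu^o|^2}{\eta M}+12\eta\,Q_b.$$

**Proof:** Take $\beta=(1-b)\nu^o$, so that $w_i=v-Ue_i$. Since $U^*v=b\nu^o$,

$$2\eta\langle Ue_i,w_i\rangle\le\frac{|e_i|^2}M+M\eta^2b^2|\nu^o|^2-2\eta\|Ue_i\|^2.$$

Also $\|w_i\|^2\le2Q_b+2\|Ue_i\|^2$ by (9). Thus (17) gives

$$\eta E\|Ue_i\|^2\le\Big(1+\frac1M\Big)E|e_i|^2-E|e_{i+1}|^2+M\eta^2b^2|\nu^o|^2+4\eta^2Q_b.$$

Multiply by $(1+1/M)^{-i-1}$, which lies in $[1/3,1]$, and sum over $0\le i<M$. Since $M\eta b\le1$,

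$$\frac\eta3\sum_iE\|Ue_i\|^2\le2|\nu^o|^2+4M\eta^2Q_b.$$

The function $v-w$ is the average of the $Ue_i$, so the result follows by convexity. □

## 5 Attaining the bound

The proof of Theorem 1 suggests applying only the fraction $s$ of the optimal control variate along each eigenvector of $G$. To do this without bias, we estimate the coefficients on one round and apply them to another. Related weights, built from two samples, appear in Liu & Lee (2017).

Using all ordered pairs of rounds creates a difficulty. The pairs $(i,i')$ and $(i',i)$ are correlated, and a direct bound on this correlation doubles the price. We add a second, small control variate to cancel it.

Write $\tau=\tau(b)$. Let $H$ be the matrix with eigenvalues $s/g$ in our basis, taken to be $0$ when $g=0$. Define the kernels

$$K_0(x,x')=u(x)^THu(x'),\qquad J(x,x')=\big(u(x)^THDu(x')\big)^2.$$

A kernel acts on functions by integration against $P\,dx$.

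Suppose that a pilot run has produced $\bar\beta$ and $w=y-U\bar\beta$, and that $q\ge2$ further rounds are available. Put $\ell=q-1$ and $K=K_0+J/(2\ell)$, and let $\bar Z$ be the average of the $Z_i$ over those rounds. Our estimator is

$$\hat I=\frac1q\sum_{i,j}y(X_{ji})-\bar Z(K_0U\bar\beta)-\frac1{q\ell}\sum_{i\ne i'}\sum_jw(X_{ji})\,Z_{i'}\big(K(X_{ji},\cdot)\big). \tag{18}$$

It is linear. Apart from the sampled values of $f$ and the densities, it requires only the matrix $G$, which does not involve $f$.

**Lemma 3** *Suppose that $\omega=1/(4b\ell)\le1$, and put $\Delta=\|w-v\|+\sqrt b\,|\nu^o|$. Conditionally on $\bar\beta$, the estimator (18) is unbiased, and*

$$qV(\hat I\mid\bar\beta)\le Q_b+\frac\tau\ell(1+7\omega)\left(\sqrt{Q_b}+2\Delta\right)^2.$$

**Proof:** Let $z=y-K_0y=r+U((1-s)c)$. By (6) and (9),

$$\langle z,\Gamma z\rangle=\|r\|^2+\sum(1-s)^2agc^2\le Q_b. \tag{19}$$

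Next, $\Gamma z=r+U(a(1-s)c)$. From (6) and $1-g\le a\le1$ we get $(1-g)/\theta^2\le a(1-s)\le1/\theta$. Both $g$ and $\theta-1$ are at most $\sqrt{g/b}$, so $|a(1-s)-\theta^{-2}|\le\sqrt{g/b}\,/\theta^2$. Therefore

$$\|\Gamma z-v\|^2\le\sum\frac{g^2c^2}{b\theta^4}=b|\nu^o|^2.$$

It follows that

$$\|w-\Gamma z\|\le\Delta,\qquad \|w\|\le\sqrt{Q_b}+\Delta. \tag{20}$$

The matrices $HGDH$ and $HDGDH$ have norm at most $\tau$, and $HD$ has norm at most $1/(2b)$. Since $|u|\le1$, for every $x$,

$$\langle J(x,\cdot),1\rangle\le\tau,\qquad \|J(x,\cdot)\|^2\le\frac\tau{4b^2}. \tag{21}$$

The kernel $J$ is symmetric and nonnegative, so by Schur's test its operator norm is at most $\tau$.

We now use the decomposition of Hoeffding (1948). For a kernel $F(x,x')=\sum_hF_h(x)F'_h(x')$ of finite rank, put

$$\psi_{ii'}=\sum_hZ_i(wF_h)Z_{i'}(F'_h),\qquad S_F=\frac1{q\ell}\sum_{i\ne i'}\psi_{ii'}.$$

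Each $\psi_{ii'}$ has mean zero given either of its two rounds. So $S_F$ has mean zero, is uncorrelated with every $\bar Z(\cdot)$, and satisfies

$$qES_F^2=\frac{E\psi_{12}^2+E\psi_{12}\psi_{21}}\ell\le\frac{2E\psi_{12}^2}\ell. \tag{22}$$

The last sum in (18), with its factor $1/(q\ell)$, equals $\bar Z(Kw)+S_K$. Hence

$$\hat I-I=\bar Z\Big(z-\frac{Jw}{2\ell}\Big)-S_{K_0}-S_{J/(2\ell)}, \tag{23}$$

which proves unbiasedness. By (19), $q$ times the variance of the first term is at most

$$Q_b-\frac{\langle\Gamma z,Jw\rangle}\ell+\frac{\tau^2\|w\|^2}{4\ell^2}. \tag{24}$$

For $F=K_0$ we have $\psi_{12}=Z_1(wu)^THZ_2(u)$. The covariance matrix of $Z_2(u)$ is $GD$, and $\Gamma\preceq\mathrm{Id}$. Thus

$$E\psi_{12}^2\le\int w^2\,u^THGDHu\,P\,dx\le\tau\|w\|^2.$$

With $B=\int w\,uu^TP\,dx$ we have $E\,Z_i(u)Z_i(wu)^T=DB$, and so

$$E\psi_{12}\psi_{21}=\operatorname{tr}(HDBHDB)=\langle w,Jw\rangle.$$

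For $F=J/(2\ell)$, the relation $\Gamma\preceq\mathrm{Id}$ and (21) give $E\psi_{12}^2\le\omega^2\tau\|w\|^2$. By (22) and the Cauchy–Schwarz inequality,

$$qE\big(S_{K_0}+S_{J/(2\ell)}\big)^2\le\frac{\langle w,Jw\rangle}\ell+\frac\tau\ell(1+4\omega+2\omega^2)\|w\|^2. \tag{25}$$

Add (24) and (25). The two inner products combine to $\langle w-\Gamma z,Jw\rangle/\ell$, which is the intended cancellation. Since $\tau/(4\ell)\le\omega/2$,

$$qV(\hat I\mid\bar\beta)\le Q_b+\frac\tau\ell\Big((1+7\omega)\|w\|^2+\|w-\Gamma z\|\,\|w\|\Big).$$

Now apply (20). □

**Theorem 2** *There is an absolute constant $C$ such that in either design, for all $k\ge1$ and $0<b\le1$,*

$$t(k,b)\le\tau(b)+\frac{C}{b\,(bk)^{1/5}}. \tag{26}$$

*If $\tau(b)=0$ then $t(k,b)=0$. Both statements remain true when only unbiased linear estimators are allowed.*

**Proof:** If $\tau(b)=0$ then every $s$ is zero, and (19) shows that the balance heuristic satisfies (4) with $t=0$.

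Below, $C_1,C_2,\dots$ are absolute constants and $\epsilon_0$ is a sufficiently small absolute constant. Suppose that $0<\epsilon\le\epsilon_0$ and $bk\ge\epsilon^{-5}/2$. Run the pilot with $\eta=\epsilon^2$ and $M=\lfloor\epsilon/b\rfloor+1$. It uses $M-1$ rounds, leaving $q\ge k-\epsilon/b$ rounds for (18). We then have

$$\ell\ge k(1-4\epsilon^5)\ge k/2,\qquad \omega\le\epsilon^5,\qquad \tau/\ell\le2\epsilon^5.$$

Lemma 2 gives $E\Delta^2\le24\epsilon^2Q_b+14\epsilon^{-3}b|\nu^o|^2$. Since $(\sqrt{Q_b}+2\Delta)^2\le(1+\epsilon)Q_b+8\Delta^2/\epsilon$, Lemma 3 gives

$$qV(\hat I)\le Q_b+\frac\tau\ell\Big((1+C_1\epsilon)Q_b+C_1\epsilon^{-4}b|\nu^o|^2\Big).$$

Using $\tau\le1/(2b)$ and the bounds on $\ell$, we obtain

$$qV(\hat I)\le\Big(1+\frac{\tau+C_2\epsilon/b}{k}\Big)\Big(Q_b+C_2\epsilon b|\nu^o|^2\Big).$$

By (10) and $k-\epsilon/b\le q\le k$,

$$V(\hat I)\le\frac{Q_{b/(1-C_2\epsilon)}}{k-\tau(b)-C_3\epsilon/b}, \tag{27}$$

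where the denominator is positive for $\epsilon_0$ small.

Now let $k$ and $b$ be given, and put $\epsilon=(bk)^{-1/5}$. If $\epsilon\le\epsilon_0$, apply (27) with $b'=(1-C_2\epsilon)b\ge b/2$ in place of $b$. The numerator becomes $Q_b$, and $\tau(b')\le\tau(b)+2C_2\epsilon/b$ by (7). This gives (26). If $\epsilon>\epsilon_0$, then $t(k,b)\le k\le\epsilon_0^{-6}\epsilon/b$, and (26) holds again. □

By (3), Theorem 2 also matches Proposition 1. Thus $\tau(b)$ is the exact limiting price of replacing $I^2$ by $bI^2$ in (1) with an unbiased linear estimator.

## 6 Consequences

Theorems 1 and 2 show that $t(k,b)\to\tau(b)$ for fixed $b$. Table 1 gives some values. With a deterministic mixture and large $k$, the term $I^2$ in (1) can be divided by ten for half a draw per density, and by one hundred for fewer than nine. These costs do not grow with $m$.

| $b$ | 1 | 0.5 | 0.25 | 0.1 | 0.01 |
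|---|---|---|---|---|---|
| Random design | 0 | 0.086 | 0.271 | 0.812 | 8.93 |
| Deterministic design | 0 | 0 | 0.056 | 0.500 | 8.55 |

Table 1: The limiting price $\tau(b)$ from (5), in draws per density.

Because the theorems are uniform in $b$, they also cover an additive term of order $k^{-2}$. By (12), no smaller order is possible.

**Corollary 1** *In either design, let $c(\gamma)$ be the infimum of those $c$ such that, for every $k$, every $m$ and all densities, some estimator satisfies*

$$E(\hat I-I)^2\le(1+\gamma)\sum_j\frac{\sigma_j^2}k+c\sum_j\frac{\nu_j^2}{k^2} \tag{28}$$

*for all integrands and splits. Then $\gamma c(\gamma)\to\phi^{-5}$ as $\gamma\to0$. The limit is the same for unbiased linear estimators.*

**Proof:** Requirement (28) is (4) with $b=c/((1+\gamma)k)$ and $t=k\gamma/(1+\gamma)$. Take $c=\kappa/\gamma$ for a fixed $\kappa>0$. Then $bt=\kappa/(1+\gamma)^2$ and $bk=\kappa/(\gamma(1+\gamma))$, neither of which depends on $k$.

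Let $\kappa>\phi^{-5}$. For those $k$ with $b\ge1$, the balance heuristic suffices. For the others, (8) and (26) give $b\,t(k,b)\le\phi^{-5}+C(bk)^{-1/5}$. This is less than $bt$ once $\gamma$ is small.

Let $\kappa<\phi^{-5}$, and suppose that (28) can always be achieved. Letting $k\to\infty$ in (11) and using (8) gives

$$\frac\kappa{(1+\gamma)^2}\ge\phi^{-5}-\frac{\gamma(1+\gamma)}{4\kappa},$$

which fails for small $\gamma$. □

In particular, for each small $\gamma$ there is an unbiased estimator, using no unknown coefficients, with

$$V(\hat I)\le(1+\gamma)\min_j\frac{\sigma_j^2(f)}k+\frac{\phi^{-5}+o(1)}{\gamma}\,\frac{I^2}{k^2}.$$

The $o(1)$ term tends to zero with $\gamma$, uniformly in $k$, $m$, the densities and $f$. By Proposition 1 and the argument just given, unbiased linear estimators cannot guarantee a smaller constant in this finite sample form of (2).

The upper bounds extend to unequal sample sizes $n_j=m_jk$ with integers $m_j\ge1$. List $p_j$ a total of $m_j$ times and divide $f_j$ equally among the copies. The bound in (4) becomes $\sum_j(\sigma_j^2+b\nu_j^2)/(m_j(k-t))$.

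These results have three limits. First, the lower bounds are worst cases. They let $m$ grow and use integrands of mixed sign, so a particular problem may be cheaper. Second, they concern the two independent designs of Owen & Zhou. They do not apply to adaptive sampling or to dependent designs, such as those of Ermakov & Zolotukhin (1960) and Dereziński, Warmuth & Hsu (2022). Third, when $\tau(b)>0$ and $bk$ stays bounded, we have not found the exact price.
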